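# Paying CASH for Unknown Tails: The Price of Self-Tuning in Bounded Max K-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** MaxUCB, a max $K$-armed bandit method for Combined Algorithm Selection and Hyperparameter optimization (CASH), needs an exploration parameter that depends on the unknown reward tail of the best model. We determine, up to absolute constants, what it costs any policy not to know this tail. We assume i.i.d., bounded, continuous rewards, and count the pulls needed to see an $\epsilon$-optimal reward with probability $1-\delta\ge 3/4$. Suppose the survival function of the best arm lies between two linear functions whose slopes have ratio at most $2^{d-1}$, or more generally has doubling constant at most $2^d$. Then the best policy that is told neither the tail nor $\epsilon$ needs, in the worst case, $\Theta(d\log(1+K/d))$ times the minimax budget of a tuned policy. For doubling tails we also determine the tuned budget itself. Finally, we give an instance with uniform arms on which MaxUCB, however it is tuned, needs $\Omega(K)$ times that budget.

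## 1 Introduction

An AutoML system has a limited number of training runs and several model classes to spend them on. Choosing both the class and its hyperparameters is the CASH problem (Thornton et al., 2013). In two-level CASH, each class is an arm, a pull runs one step of hyperparameter optimization (HPO), and only the best reward counts. This is a max $K$-armed bandit (Cicirello and Smith, 2005).

Balef et al. (2025) examined such rewards on four benchmarks and found them bounded and left-skewed. They describe an arm by two slopes: a reward falls within $u$ of the arm's best value with probability between $Lu$ and $Uu$. Their algorithm MaxUCB adds the bonus $(\alpha\log t/n)^2$ to the best of an arm's $n$ rewards. Its regret bound $O(K\log T/\sqrt T)$ requires $\alpha$ to be computed from the slope $L$ of the best arm and the smallest gap. A practitioner knows neither. The authors leave lower bounds open, and on tuning $\alpha$ online they point to a negative result for a different bandit model (Locatelli and Carpentier, 2018).

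**Our main contribution is a lower bound on the cost of self-tuning, together with an algorithm that matches it** (Theorem 4.4). We work with i.i.d., bounded, continuous rewards. Suppose all that is known is that the best arm has $U/L\le 2^{d-1}$. Then the worst-case factor by which the budget must exceed that of a tuned policy has order

$$\rho=d\log_2(1+K/d).$$

The factor does not grow with the horizon, the accuracy or the confidence. It has order $\log K$ if the best arm is left-skewed in the sense of having a nondecreasing density. It reaches the order $K$ of round robin only when $U/L$ may be exponential in $K$.

To measure this price we also need the budget of a tuned policy, which Theorem 4.3 determines for doubling tails. Both of our algorithms read the exploration bonus from the spacing of an arm's best rewards. A bonus that depends only on the pull count and the round cannot replace this (Proposition 5.1).

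## 2 Measuring the Budget of Two-Level CASH

There are $K\ge2$ arms. The rewards of arm $i$ have upper endpoint $b_i$ and *tail function*

$$H_i(u)=P(X\ge b_i-u),\qquad u\ge0.$$

Let $b^*=\max_i b_i$ and $\Delta_i=b^*-b_i$. An arm with $\Delta_i=0$ is *optimal*. This gap is the long-horizon limit of the one used by Balef et al. (2025).

A reward of at least $b^*-\epsilon$ is a *hit*, and $\tau_\epsilon$ is the round of the first hit. We ask how large $T$ must be for a possibly randomized policy to ensure $P(\tau_\epsilon>T)\le\delta$. Throughout, $0<\delta\le1/4$.

The regret $R(T)$ is the expected best reward of the best single arm over $T$ rounds, minus that of the policy. It satisfies

$$R(T)\le\int_0^\infty P(\tau_\epsilon>T)\,d\epsilon. \tag{1}$$

Much of the work on this bandit problem concerns unbounded rewards (Carpentier and Valko, 2014; Baudry et al., 2022). For bounded rewards without further assumptions, Nishihara et al. (2016) showed that every policy can be $K$ times slower than the best arm.

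The closest work is that of David and Shimkin (2016), who assume a known function $H_*$ below every $H_i$. For concave $H_*$, they show that about $\sum_i\ln(1/\delta)/H_*(\max\{\Delta_i,\epsilon\})$ pulls are necessary and sufficient, up to logarithmic factors. Their policy must stop and certify its answer. Ours need only find a hit, a distinction emphasized by Katz-Samuels and Jamieson (2020). Our bounds use each arm's own unknown tail.

Costs of adaptation are known in other settings. Unknown smoothness has a polynomial cost for cumulative regret (Locatelli and Carpentier, 2018; Hadiji, 2019). Logarithmic costs appear for restart schedules (Luby et al., 1993) and fixed-budget best-arm identification (Carpentier and Locatelli, 2016). Like the last two, our lower bound makes many hypotheses compete for one budget. The new step is to fit order $\rho$ of them into $K$ arms while keeping each one easy for a tuned policy.

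The tuned budget contains an analogue of the *gap entropy* of Gaussian best-arm identification. That term was conjectured by Chen and Li (2016), nearly established by Chen et al. (2017), and established by Aronow et al. (2026) and Yao et al. (2026). We borrow two ideas from this line of work. One is to allot error probability in proportion to effort. The other is to bound the entropy by counting ranges of sample sizes under a common reference law.

## 3 Tail Analysis of HPO Rewards

Call an arm *$\kappa$-doubling*, for $\kappa\ge2$, if $H(2u)\le\kappa H(u)$ for all $u>0$. The condition does not involve the location or the scale of the rewards. It covers three descriptions of HPO tasks.

1. **Linear envelopes.** Suppose $\min\{1,Lu\}\le H(u)\le Uu$ with $L>0$, as in Balef et al. (2025). If $H(u)<1$, then $H(2u)\le2Uu\le(2U/L)H(u)$. → **The arm is $2U/L$-doubling.**
2. **Left-skewed rewards.** If the density is nondecreasing up to the endpoint, then $H$ is concave. → **The arm is $2$-doubling.**
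3. **Convex landscapes.** Sample a continuous convex loss uniformly over a convex body in $\mathbb R^d$. Shrinking the $2u$-optimal set by one half towards a minimizer maps it into the $u$-optimal set. → **The arm is $2^d$-doubling.**

**Preliminaries.** The following assumption is in force throughout. We will require doubling of one optimal arm only.

**Assumption 3.1.** The arms are independent. The rewards of each arm are i.i.d. and bounded, with a continuous distribution function.

**Definition 3.2.** The *hardness* of arm $i$ at accuracy $\epsilon$ is

$$h_i=1/H_i(u_i),\qquad u_i=\max\{\Delta_i,\epsilon-\Delta_i\}.$$

A *profile* is a vector $\mathbf n\in[2,\infty)^K$. The class $\mathcal C(\kappa,\mathbf n,\epsilon)$ contains the instances whose arms can be numbered so that arm 1 is optimal and $\kappa$-doubling, and $h_i\le n_i$ for all $i$. Policies do not see this numbering.

For an optimal arm, $h_i$ is the mean waiting time for a hit. For a clearly suboptimal arm, it is the mean waiting time to come within $\Delta_i$ of its own endpoint.

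**Definition 3.3.** The *tuned budget* $T^*_\delta(\kappa,\mathbf n)$ is the least $T$ for which some policy has $P(\tau_\epsilon>T)\le\delta$ throughout $\mathcal C(\kappa,\mathbf n,\epsilon)$. By rescaling, it does not depend on $\epsilon$.

For an integer $d\ge1$, the *price of self-tuning* is the infimum of all $r$ for which a single policy satisfies

$$P\big(\tau_\epsilon>r\,T^*_\delta(\kappa,\mathbf n)\big)\le\delta$$

for all $\kappa\in[2,2^d]$, all $\mathbf n$ and $\epsilon$, and all instances in $\mathcal C(\kappa,\mathbf n,\epsilon)$. This policy may depend on $K$, $d$ and $\delta$.

Unless stated otherwise, we assign arm $i$ the cost

$$m_i=\min\{\kappa n_i,\ n_1\}. \tag{2}$$

The two terms reflect two reasons to abandon an arm. It may be shown to be suboptimal, or it may have been pulled so often that the best arm would already have hit. For any cost vector $\mathbf m$, put

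$$M=\sum_i m_i,\qquad \ell_i=\lceil\log_2m_i\rceil,\qquad q_\ell=\frac1M\sum_{i:\ell_i=\ell}m_i,$$

$$\mathrm{Ent}(\mathbf m)=\sum_\ell q_\ell\ln\frac1{q_\ell},\qquad \Phi_\delta(\mathbf m)=M\Big(\ln\frac1\delta+\mathrm{Ent}(\mathbf m)\Big).$$

The entropy is at most $\ln\log_2K+O(1)$ by Lemma A.3.

## 4 SpacingUCB

**Description of SpacingUCB.** Sort $N$ rewards of an arm as $X_{(1)}\ge\dots\ge X_{(N)}$. Their *index of rank $k$* is

$$I=X_{(1)}+\big(X_{(1)}-X_{(k+1)}\big),$$

with $I=+\infty$ if $k\ge N$. Extrapolating to an endpoint from the top order statistics is classical (Robson and Whitlock, 1964; Cooke, 1979). Zhigljavsky (1990) used such inference to discard regions in random search. We need the following finite-sample form, proved in Appendix B.1.

**Lemma 4.1.** *Let $I$ be the index of rank $k$ of $N$ rewards of arm $i$.*

*(a) If the arm is $\kappa$-doubling, then $P(I<b_i)\le e^{-k/\kappa}$.*

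*(b) Call the sample conclusive if it contains a hit or $I<b^*$. If $h_i\le n_i$ and $N\ge2kn_i$, the sample is inconclusive with probability at most $e^{-N/(8n_i)}$.*

We write $\ln_+x=\max\{\ln x,0\}$.

> **Algorithm 1: SpacingUCB.** Input: $\kappa$, a cap $\bar n\in[2,\infty]$, $\delta$, and a budget $T$.
>
> 1. Give each arm the level $j_i=0$ and the index $I_i=+\infty$. An arm is *active* while $j_i\le\lceil\log_2\bar n\rceil$.
> 2. Select an active arm $i$ with the largest index and request a *test* at level $j=j_i$. If this is the $r$-th request at level $j$, set $c=\lceil\ln(4/\delta)+\ln_+(T/(r2^j))\rceil$.
> 3. Stop if fewer than $c2^j$ pulls remain. Otherwise draw $c2^j$ new rewards from arm $i$, set $I_i$ to their index of rank $\lceil\kappa c\rceil$, and increase $j_i$ by one.
> 4. Return to step 2 while some arm is active.

**Analysis of SpacingUCB.** We first bound the budget that the algorithm needs (proof in Appendix B.2).

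**Proposition 4.2.** *Let $\bar n\ge n_1$ and $m_i=\min\{\kappa n_i,\bar n\}$. If $T\ge210\,\Phi_\delta(\mathbf m)$, then Algorithm 1 finds a hit with probability at least $1-\delta$ on every instance in $\mathcal C(\kappa,\mathbf n,\epsilon)$.*

With $\bar n=n_1$, the algorithm uses just two numbers describing the best arm. Under a linear envelope one may take $\kappa=2U/L$ and $n_1=\max\{2,1/(L\epsilon)\}$. Knowing the entire profile does not improve the order of the budget (proof in Appendix B.3).

**Theorem 4.3 (Tuned budget).** *For every $\kappa\ge2$ and every profile $\mathbf n$, with $\mathbf m$ as in (2),*

$$\frac{\Phi_\delta(\mathbf m)}{1050}\le T^*_\delta(\kappa,\mathbf n)\le\big\lceil210\,\Phi_\delta(\mathbf m)\big\rceil.$$

**Removing the tuning.** Our second algorithm knows neither $\kappa$ nor $n_1$. It shrinks the set of arms level by level, like Successive Halving (Karnin et al., 2013). At each level, several ranks nominate arms, in the spirit of MetaMax (György and Kocsis, 2011).

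> **Algorithm 2: Self-tuning SpacingUCB.** Input: $d$ and $\delta$. Set $c=\lceil3\ln(1/\delta)\rceil$.
>
> For $B=1,2,4,\dots$, make one *pass*, reusing all earlier rewards. Let $A_0$ contain all arms. For $j=0,\dots,\log_2B$:
>
> 1. Pull each arm of $A_j$ until it has at least $c2^j$ rewards.
> 2. For each integer $s\ge1$, order $A_j$ by the index of rank $c2^s$ of the first $c2^j$ rewards. Nominate the top $\lfloor B2^{-j-(s-d)_+}\rfloor$ arms, or all of them if there are fewer.
> 3. Let $A_{j+1}$ be the set of nominated arms.

The ranks with $s\le d$ cover the possible doubling constants. The ranks with $s>d$ add only a constant factor to the cost. They protect the best arm at levels where it has few rivals, which removes the entropy term from the bound.

**Theorem 4.4 (Price of self-tuning).** *Let $d\ge1$ be an integer and $\rho=d\log_2(1+K/d)$.*

*(a) For all $\kappa\in[2,2^d]$, all $\mathbf n$ and $\epsilon$, and every instance in $\mathcal C(\kappa,\mathbf n,\epsilon)$, Algorithm 2 satisfies*

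$$P\big(\tau_\epsilon>10^5\rho M\ln(1/\delta)\big)\le\delta.$$

*(b) For every $B\ge2^dK$ there is a finite family of instances with the following properties. Each belongs to its own class $\mathcal C(\kappa,\mathbf n,\epsilon)$, has an optimal arm with $U/L\le\kappa/2\le2^{d-1}$, and satisfies*

$$\Phi_\delta(\mathbf m)\le200B\ln(1/\delta).$$

*Yet a policy that has $P(\tau_\epsilon>T)\le\delta$ on all of them requires $T\ge\frac14\rho B\ln(1/\delta)$.*

*(c) The price of self-tuning lies between $10^{-6}\rho$ and $10^6\rho$. This remains true if "$\kappa$-doubling" in Definition 3.2 is replaced by "$U/L\le\kappa/2$" or, for $d=1$, by "has a nondecreasing density".*

The proof is in Appendices B.4 and B.5. In part (b), the policy may know the horizon and the whole family.

The family is built on a grid of hypotheses. One coordinate is the size of a cluster of rewards that looks like an endpoint but is not one. The other is the number of arms that could be hiding better rewards. We choose the reward scales so that a tuned policy spends geometrically little on grid points far from the true one. An untuned policy must pay in full for every point.

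Our budget bounds also give a regret bound that needs no slopes, gaps or horizon as input (proof in Appendix B.6).

**Corollary 4.5.** *Let rewards lie in $[0,1]$, let $H_i(u)\ge\min\{1,L_iu\}$ with $L_i>0$ for all $i$, and let an optimal arm be $\kappa$-doubling. Restart Algorithm 1 with this $\kappa$, with $\bar n=\infty$ and $\delta=1/4$, on budgets $1,2,4,\dots$. Then*

$$R(T)=O\bigg(\frac{\kappa\lambda}{T}\sum_i\frac1{L_i}+\Big(\frac{\kappa\lambda K}{T}\Big)^2\bigg).$$

*Here $\lambda=1+\sup_\epsilon\mathrm{Ent}(\mathbf m)=O(\log\log(8K))$, where $m_i=\kappa\max\{2,h_i\}$.*

Round robin already has regret $O(K/(L_1T))$, so the gain lies in the dependence on the arms. It is largest when many competitors have narrow reward ranges, as in the next section.

## 5 Comparison with MaxUCB

**Can a better choice of $\alpha$ close the gap?** It cannot, and neither can another exponent in the bonus. A *common-bonus rule* pulls each arm once and then selects an arm that maximizes its best reward plus $C_t(N_i)$, where $N_i$ is its pull count. Each $C_t$ is finite, nonincreasing and the same for all arms. It may depend on the instance and the horizon.

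**Proposition 5.1.** *Let $T\ge K^2$ and $\epsilon=K/(4T)$. Let one arm be uniform on $[0,1]$ and the others uniform on $[1-2\epsilon,1-\epsilon]$. Every common-bonus rule has*

$$P(\tau_\epsilon>T)\ge\frac12,\qquad R(T)\ge\frac{K-8}{8T}.$$

*With $\kappa=2$ and no cap, Algorithm 1 finds a hit with probability at least $3/4$ on a budget of $O(T/K)$. Its restarted version has $R(T)=O(1/T)$.*

The proof is in Appendix B.7. The instance describes one model that needs careful tuning among many that work well out of the box.

**When is self-tuning free?** Suppose the best arm is $2$-doubling and $n_i\le n_1$ for all $i$. Then $m_i\ge n_i$, so $\mathbf m$ is itself a valid profile. By Proposition 4.2, Algorithm 1 with $\kappa=2$ and no cap needs a budget of at most $210\,\Phi_\delta(2\mathbf m)=420\,\Phi_\delta(\mathbf m)$. This is within a constant of the tuned budget. For left-skewed rewards, the $\log K$ price therefore comes from profiles in which some competitor is harder than the best arm.

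## 6 Conclusions, Discussions and Future Work

Under Assumption 3.1, not knowing the tail of the best arm costs a worst-case factor $\Theta(d\log(1+K/d))$ when its doubling constant is at most $2^d$. This also answers the question for the linear envelopes on which MaxUCB is built.

**Limitations.** The i.i.d. assumption describes random search and only approximates Bayesian optimization. The tuned budget is a worst case over a profile, not a bound for each individual instance. The price concerns policies that are not told $\epsilon$, and it is measured in budget rather than regret. For the narrower class with $U/L\le\kappa/2$, we locate the tuned budget only between the orders $M\ln(1/\delta)$ and $\Phi_\delta(\mathbf m)$, which suffices for Theorem 4.4. Our constants are large, and we report no experiments.

**Impact on AutoML systems.** The price grows only logarithmically with the assumed bound on $U/L$. In this model, a cautious bound on the shape of the rewards is therefore cheap. Sharing one bonus among models of different sensitivity can cost a factor of order $K$.

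**Future Directions.** It is open how the price changes when evaluation costs differ or when HPO improves the rewards over time. Measuring doubling constants on benchmarks would show which values of $d$ are realistic.

## References

- P. M. Aronow, N. Kallus and P. Lopatto. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529, 2026.
- A. R. Balef, C. Vernade and K. Eggensperger. Put CASH on bandits: A max K-armed problem for automated machine learning. NeurIPS, 2025. arXiv:2505.05226.
- D. Baudry, Y. Russac and E. Kaufmann. Efficient algorithms for extreme bandits. AISTATS, 2022.
- A. Carpentier and A. Locatelli. Tight (lower) bounds for the fixed budget best arm identification bandit problem. COLT, 2016.
- A. Carpentier and M. Valko. Extreme bandits. NeurIPS, 2014.
- L. Chen and J. Li. Open problem: Best arm identification: Almost instance-wise optimality and the gap entropy conjecture. COLT, 2016.
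- L. Chen, J. Li and M. Qiao. Towards instance optimal bounds for best arm identification. COLT, 2017.
- V. Cicirello and S. Smith. The max K-armed bandit: A new model of exploration applied to search heuristic selection. AAAI, 2005.
- P. Cooke. Statistical inference for bounds of random variables. Biometrika, 1979.
- Y. David and N. Shimkin. PAC lower bounds and efficient algorithms for the max K-armed bandit problem. ICML, 2016.
- A. György and L. Kocsis. Efficient multi-start strategies for local search algorithms. JAIR, 2011.
- H. Hadiji. Polynomial cost of adaptation for X-armed bandits. NeurIPS, 2019.
- Z. Karnin, T. Koren and O. Somekh. Almost optimal exploration in multi-armed bandits. ICML, 2013.
- J. Katz-Samuels and K. Jamieson. The true sample complexity of identifying good arms. AISTATS, 2020.
- A. Locatelli and A. Carpentier. Adaptivity to smoothness in X-armed bandits. COLT, 2018.
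- M. Luby, A. Sinclair and D. Zuckerman. Optimal speedup of Las Vegas algorithms. Information Processing Letters, 1993.
- R. Nishihara, D. Lopez-Paz and L. Bottou. No regret bound for extreme bandits. AISTATS, 2016.
- D. S. Robson and J. H. Whitlock. Estimation of a truncation point. Biometrika, 1964.
- C. Thornton, F. Hutter, H. Hoos and K. Leyton-Brown. Auto-WEKA: Combined selection and hyperparameter optimization of classification algorithms. KDD, 2013.
- J. Yao, J. Zhao and X. Zhou. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703, 2026.
- A. Zhigljavsky. Branch and probability bound methods for global optimization. Informatica, 1990.

## A Preliminaries

For $0<p\le1/2$, the *$p$-decoy* of a distribution is that distribution conditioned to avoid its upper tail of mass $p$. The following change of measure is standard; compare David and Shimkin (2016).

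**Lemma A.1.** *Run a policy for $T$ rounds. Let $P$ be the law of the run, and $P'$ its law when arm $i$ is replaced by its $p$-decoy. Let $N$ count the pulls of arm $i$, and let $A$ be the event that they all avoid the upper tail of mass $p$. For every $f\ge0$,*

$$E[f(N)\mathbf 1_A]=E'[f(N)(1-p)^N].$$

*In particular, $P(A)\le\delta$ implies $E'N\ge\ln(1/\delta)/(2p)$.*

*Proof.* On $A$, each pull of arm $i$ multiplies the likelihood ratio of $P$ to $P'$ by $1-p$, and nothing else changes it. For the last claim, take $f=1$ and use Jensen's inequality with $1-p\ge e^{-2p}$. ∎

For $\kappa\ge2$, $0<p\le1/2$ and $0<\eta\le D$, a *needle* with parameters $(\kappa,p,D,\eta)$ is an arm with tail function

$$H(u)=\min\Big\{1,\ \frac{pu}{D}+\Big(\frac\kappa2-1\Big)p\,\min\Big\{1,\frac{(u-D)_+}{\eta}\Big\}\Big\}.$$

For $\kappa=2$ it is uniform.

**Lemma A.2.** *A needle has a linear envelope with $U/L=\kappa/2$. The endpoint of its $p$-decoy lies $D$ below its own. The decoy's tail function satisfies*

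$$H_0(v)\ge\min\{1,\ pv/D+(\kappa/2-1)p\}\qquad\text{for }v\ge\eta. \tag{3}$$

*Proof.* Take $L=p/D$. The second summand of $H$ vanishes for $u\le D$, so it is always at most $(\kappa/2-1)Lu$. This gives the envelope. Next, $H(D)=p$, and $H$ increases strictly until it reaches 1. Hence the decoy's endpoint is as stated, and $H_0(v)=(H(D+v)-p)/(1-p)$, which gives (3). ∎

**Lemma A.3.** $\mathrm{Ent}(\mathbf m)\le1+\ln(2+2\log_2K)$.

*Proof.* Mass $x$ spread over at most $n$ levels contributes at most $x\ln(n/x)$, which increases in $x$ up to $n/e$. The occupied levels with $2^\ell<M/K^2$ number at most $K$ and carry mass at most $1/K$. They contribute at most $2\ln(K)/K<1$. The others satisfy $M/K^2\le2^\ell<2M$, so there are at most $2+2\log_2K$ of them. ∎

Both upper bounds use the smoothed weights

$$w_j=\frac1{3M}\sum_im_i2^{-|j-\ell_i|}.$$

They satisfy

$$\sum_{j\ge0}w_j\le1,\qquad w_j\ge\tfrac13\,q_{\ell_i}2^{-|j-\ell_i|}\quad\text{for all } i. \tag{4}$$

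## B Proofs

### B.1 Proof of Lemma 4.1

(a) Assume $k<N$. The variables $V_r=H_i(b_i-X_{(r)})$ are the increasing order statistics of $N$ independent uniform variables. If $I<b_i$, then $b_i-X_{(k+1)}<2(b_i-X_{(1)})$, so doubling gives $V_{k+1}\le\kappa V_1$. Given $V_{k+1}$, the $k$ smaller values are distributed as independent uniforms on $[0,V_{k+1}]$. The event $V_{k+1}\le\kappa V_1$ therefore has probability $(1-1/\kappa)^k\le e^{-k/\kappa}$.

(b) The number of rewards above $b_i-u_i$ is binomial with mean $\mu\ge N/n_i\ge2k$. By the Chernoff bound, it is at most $k$ with probability at most $e^{-\mu/8}$. Suppose it exceeds $k$. If $u_i=\epsilon-\Delta_i$, these rewards are hits. Otherwise $u_i=\Delta_i$, and $I<2b_i-(b_i-\Delta_i)=b^*$. ∎

### B.2 Proof of Proposition 4.2

Write $\Phi=\Phi_\delta(\mathbf m)$ and $J=\lceil\log_2\bar n\rceil$.

*Errors on the optimal arm.* Let $F_1$ be the event that some test of arm 1 returns an index below $b^*$. Given the past, a test does so with probability at most $e^{-c}\le(\delta/4)\,r2^j/T$, by Lemma 4.1(a). Arm 1 is tested at most once per level, and $r2^j$ is at most the number of pulls spent on that level. These bounds sum to at most $\delta/4$ on every run, so $P(F_1)\le\delta/4$.

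Let $F_2$ be the event that arm 1 is tested at level $J$ and this test contains no hit. It is empty if $J=\infty$. Otherwise the test has at least $cn_1$ pulls, so $P(F_2)\le\delta/4$.

Call a request *live* if it is made before a hit, $F_1$ or $F_2$ has occurred. At such a time, arm 1 is active with index at least $b^*$. If the run ends with none of these three events, then all requests were live, and their sizes, including the refused one, sum to more than $T$. It suffices to show that the sizes of live requests sum to at most $T$ with probability at least $1-\delta/2$.

*Splitting the sizes.* The $r$-th request at level $j$ has size at most

$$2^j\ln\frac{16e}{\delta w_j}+2^j\ln_+\frac{w_jT}{4r2^j}.$$

We have $\sum_{r\ge1}\ln_+(x/r)\le\int_0^x\ln(x/r)\,dr=x$. So the second terms sum to at most $\sum_jw_jT/4\le T/4$.

Call the first term the *charge*. Put $\lambda_i=\ln(1/(\delta q_{\ell_i}))\ge\ln4$, so that $\Phi=\sum_im_i\lambda_i$. By (4), a request for arm $i$ at level $j=\ell_i+g$ has charge at most

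$$2m_i2^g\big(\lambda_i+\ln(48e)+|g|\ln2\big)\le m_i\lambda_i2^g(10+|g|).$$

Since $\sum_{g\le2}2^g(10+|g|)=92$, requests with $g\le2$ have total charge at most $92\Phi$.

*Requests with $g\ge3$.* These occur only if $m_i=\kappa n_i$, because $m_i=\bar n$ gives $\ell_i=J$. A test of such an arm at level at least $\ell_i+2$ has $N\ge4\kappa cn_i\ge2\lceil\kappa c\rceil n_i$ pulls. Given the past, it is inconclusive with probability at most $e^{-\kappa c/2}\le\delta/4$, by Lemma 4.1(b).

After a conclusive test, the arm has no further live request: either a hit has occurred, or its index is below $b^*$. A live request at level $\ell_i+g$ therefore has probability at most $(\delta/4)^{g-2}$. The expected total charge of live requests with $g\ge3$ is at most

$$\Phi\sum_{g\ge3}2^g(10+g)(\delta/4)^{g-2}\le2\delta\Phi\sum_{t\ge0}(13+t)8^{-t}\le31\delta\Phi.$$

By Markov's inequality, this charge is at most $62\Phi$ with probability at least $1-\delta/2$. The live sizes then sum to at most $T/4+154\Phi\le T$. ∎

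### B.3 Proof of Theorem 4.3

The upper bound is Proposition 4.2 with $\bar n=n_1$. For the lower bound, fix a policy with $P(\tau_\epsilon>T)\le\delta$ on the class.

Put $p_\ell=\min\{1/2,2^{2-\ell}\}$. For every $i$, we have $1/n_1\le p_{\ell_i}\le4/m_i$. Each $p$-decoy used below has gap at least $\epsilon$, so it almost surely never hits. We will also check that its hardness is at most $\max\{1,2/(\kappa p)\}$. This bound is at most $2$ for $p=1/2$, and at most $\max\{2,m_i/\kappa\}$ for $p=p_{\ell_i}$. Consequently:

(∗) A $\frac12$-decoy fits any position of the profile. A $p_{\ell_i}$-decoy fits any position $i'$ with $m_{i'}\ge m_i$.

*Step 1: the confidence term.* For $1/n_1\le p\le1/2$, take the needle with endpoint 0 and parameters $(\kappa,p,D,D)$, where $D=pn_1\epsilon\ge\epsilon$. As an optimal arm it has hardness $n_1$. By (3), its decoy has $H_0(D)\ge\min\{1,\kappa p/2\}$, as required for (∗).

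In a reference instance, let arm 1 be the decoy for $p=1/2$, and let each arm $i\ge2$ be the decoy for $p=p_{\ell_i}$. Replace one arm $i\ge2$ by its needle. After exchanging the numbers 1 and $i$, the resulting instance is in the class by (∗). A hit there requires a reward from the needle's upper tail of mass $p_{\ell_i}$.

By Lemma A.1, arm $i$ receives at least $m_i\ln(1/\delta)/8$ pulls in expectation in the reference instance. Hence $\sum_{i\ge2}m_i\ln(1/\delta)\le8T$. In any of the modified instances, a pull hits with probability at most $1/n_1$. So $(1-1/n_1)^T\le\delta$, which gives $m_1\ln(1/\delta)\le2T$. Together,

$$M\ln(1/\delta)\le10T. \tag{5}$$

This step used only optimal arms with $U/L\le\kappa/2$.

*Step 2: a random instance.* Order the profile so that $m_2\ge\dots\ge m_K$. Let $\nu$ have endpoint 0 and tail function

$$H(u)=\min\{1,(u/\epsilon)^{\log_2\kappa}/n_1\}.$$

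It is $\kappa$-doubling and has hardness $n_1$. For $p\ge1/n_1$, its $p$-decoy has a gap $D\ge\epsilon$, with $H(D)=p$ and $H(2D)=\min\{1,\kappa p\}$. Thus $H_0(D)\ge\min\{1,(\kappa-1)p\}\ge\min\{1,\kappa p/2\}$, and (∗) applies.

Define a *random decoy* as follows. For each $i=2,\dots,K$, with probability $1/(16K)$ it picks position $i$ and is the $p_{\ell_i}$-decoy of $\nu$. With the remaining probability it is the $\frac12$-decoy of $\nu$.

Choose an arm $i_0$ uniformly and make all other arms independent random decoys. Let $P_*$ be the law of the run when arm $i_0$ has distribution $\nu$. Let $P_\ell$ be the law when it is the $p_\ell$-decoy of $\nu$. Let $N$ count the pulls of $i_0$.

If arm $i_0$ were a random decoy too, then $i_0$ would be independent of the run, and $N$ would have mean at most $T/K$. Hence $\sum_{i\ge2}E_{\ell_i}N\le16T$. Since $N\le T$,

$$\sum_{i\ge1}E_{\ell_i}N\le17T. \tag{6}$$

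Under $P_*$, assign the decoys to positions $2,3,\dots$ in increasing order of their picks, placing those without a pick last. By (∗), this shows that the instance is in the class unless, for some $s\ge1$, more than $s$ decoys pick positions in $\{2,\dots,s+1\}$. That event has probability at most

$$\sum_{s\ge1}\binom{K}{s+1}\Big(\frac{s}{16K}\Big)^{s+1}\le\sum_{s\ge1}(e/16)^{s+1}<0.05.$$

Therefore $P_*(\tau_\epsilon>T)\le0.3$.

*Step 3: the entropy term.* Fix $\ell$ with $q_\ell>0$. Put $Y_\ell=p_\ell N$ and $y_\ell=E_\ell Y_\ell$. Lemma A.1 gives $E_\ell(1-p_\ell)^N\le0.3$. Since $(1-p_\ell)^N\ge1-Y_\ell$, we get $P_\ell(Y_\ell<1/2)\le0.6$. With Markov's inequality,

$$P_\ell(1/2\le Y_\ell\le5y_\ell)\ge0.2.$$

Let $f_\ell(N)=e^{-Y_\ell}\mathbf 1\{Y_\ell\ge1/2\}$. By Lemma A.1 again,

$$E_*f_\ell(N)\ge E_\ell\big[f_\ell(N)e^{-2Y_\ell}\big]\ge0.2\,e^{-15y_\ell}.$$

We have $p_1=p_2=p_3$, and the later $p_\ell$ halve at each step. So for every $N$,

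$$\sum_{\ell\ge1}f_\ell(N)\le2e^{-1/2}+\sum_{t\ge0}e^{-2^{t-1}}<3.$$

It follows that $\sum_{\ell:q_\ell>0}e^{-15y_\ell}\le15$. Gibbs' inequality then yields $\mathrm{Ent}(\mathbf m)\le\ln15+15\sum_\ell q_\ell y_\ell$.

Multiply by $M$ and use $\ln15\le2\ln(1/\delta)$, the bound $m_ip_{\ell_i}\le4$, (5) and (6). This gives

$$M\,\mathrm{Ent}(\mathbf m)\le20T+15\cdot4\cdot17\,T=1040T.$$

Adding (5) proves $\Phi_\delta(\mathbf m)\le1050T$. ∎

### B.4 Proof of Theorem 4.4(a)

*Cost of a pass.* Level 0 costs $cK$ pulls, once only. For $j\ge1$, summing the quotas gives $|A_j|\le(d+1)B2^{1-j}\le4dB2^{-j}$. Also $|A_j|\le K$. The levels $j\ge1$ of a pass therefore cost at most

$$cB\sum_{g\ge0}\min\{K2^{-g},4d\}.$$

If $K\le4d$, the sum is $2K\le4\rho$. Otherwise it is at most $4d\log_2(K/d)+4d\le6\rho$. So all passes up to $B$ cost at most $cK+12c\rho B$.

Let $B$ be the least power of two with $B\ge768M$. Since $c\le4\ln(1/\delta)$ and $K\le\rho M$, this pass ends within $10^5\rho M\ln(1/\delta)$ rounds. We show that a hit has occurred by then with probability at least $1-\delta$. Note that $e^{-c}\le\delta/16$.

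*One rank per level.* For $j<\ell_1$, let $t_j\ge0$ be the largest integer with $8^{t_j}w_j\le1$. Then $8^{-t_j}<8w_j$. At level $j$ we follow only the rank

$$k_j=c\,2^{\lceil\log_2\kappa\rceil+t_j},\qquad\text{so that}\quad \kappa c2^{t_j}\le k_j\le2\kappa c2^{t_j}.$$

Since $\lceil\log_2\kappa\rceil\le d$, its quota is at least $\lfloor x_j\rfloor$, where $x_j=B2^{-j-t_j}$. Below, the sample of an arm at level $j$ means the first $c2^j$ rewards of its stream, whether or not they are observed.

Call arm $i$ a *rival* at level $j$ if $j-\ell_i\le t_j+3$. Arm 1 is a rival. Every rival satisfies

$$2^j\le4^{t_j+3}\,2^{\ell_i-|j-\ell_i|}\le128\cdot4^{t_j}m_i2^{-|j-\ell_i|}.$$

Summing over rivals shows that their number is at most

$$384M\,4^{t_j}w_j2^{-j}\le384M\,2^{-j-t_j}\le x_j/2.$$

*Three bad events.* The first is that arm 1 has index below $b^*$ at some level $j<\ell_1$. By Lemma 4.1(a), the inequality $2^t\ge1+t$, and (4), its probability is at most

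$$\sum_je^{-c2^{t_j}}\le\frac\delta{16}\sum_j8^{-t_j}\le\frac\delta2.$$

The second is that, at some level $j<\ell_1$, more than $x_j/2$ non-rivals have inconclusive samples. A non-rival has $g=j-\ell_i\ge t_j+4$. In particular $\ell_i<\ell_1$, so $m_i=\kappa n_i$. Its sample has size at least $c2^g\kappa n_i\ge2k_jn_i$. By Lemma 4.1(b), the sample is inconclusive with probability at most $e^{-c2^{g-2}}\le(\delta/16)^g$. Moreover $2/x_j\le m_i4^g/(4B)$. Applying Markov's inequality at each level and summing, this event has probability at most

$$\frac{M}{4B}\sum_{g\ge4}(\delta/4)^g\le\frac\delta4.$$

The third is that the first $c2^{\ell_1}\ge cn_1$ rewards of arm 1 contain no hit. This has probability at most $\delta/16$.

*Conclusion.* Suppose that no bad event occurs and that no hit has been observed by the end of the pass. Suppose arm 1 belongs to $A_j$ for some $j<\ell_1$. Every arm of $A_j$ with index at least $b^*$ is a rival or has an inconclusive sample. There are thus at most $\lfloor x_j\rfloor$ such arms, and arm 1 is among them. So arm 1 is nominated.

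By induction, arm 1 reaches level $\ell_1\le\log_2B$. Its sample there contains a hit, a contradiction. The three bad events have total probability less than $\delta$. ∎

### B.5 Proof of Theorem 4.4(b) and (c)

*The grid.* Put $S=\min\{d,K\}$ and $\Lambda=\lfloor\log_2(1+K/S)\rfloor\ge1$. Then $S\Lambda\ge\rho/2$. For $d\le K$ this follows from $\lfloor x\rfloor\ge x/2$ for $x\ge1$. For $d>K$ it follows from $\rho\le K/\ln2$.

For $1\le s\le S$ and $0\le l<\Lambda$, form a group of $2^l$ arms. This uses $S(2^\Lambda-1)\le K$ arms. Set

$$p_l=2^l/B\le1/2,\qquad D_{s,l}=B^{s-l},\qquad\eta=\min_{s,l}D_{s,l}.$$

Associate with group $(s,l)$ the needle with parameters $(2^s,p_l,D_{s,l},\eta)$ and endpoint $D_{s,l}$. In the reference instance, every arm of the group is the $p_l$-decoy of this needle. Any remaining arms are uniform on $[-\eta,0]$. All endpoints in the reference instance equal 0.

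The family consists of the instances obtained by replacing one arm of one group $(s,l)$ by its needle. For such an instance take

$$\kappa=2^s,\qquad\epsilon=D_{s,l},\qquad n_i=\max\{2,h_i\}.$$

The needle is optimal, has $U/L=\kappa/2$, and has $n_1=B2^{-l}$. Every other arm has gap $\epsilon$ and almost surely never hits.

*An untuned policy pays for every group.* Suppose a policy succeeds within $T$ rounds on the whole family. By Lemma A.1, in the reference instance each arm of group $(s,l)$ receives at least $\ln(1/\delta)/(2p_l)$ pulls in expectation. Each group thus receives at least $\frac12B\ln(1/\delta)$, and

$$T\ge\tfrac12S\Lambda B\ln(1/\delta)\ge\tfrac14\rho B\ln(1/\delta).$$

*Each instance has a small tuned budget.* Fix the group $(s,l)$ of the needle. For any group $(s',l')$, put $x=s'-s$ and $y=l-l'$, so that $D_{s',l'}=\epsilon B^{x+y}$.

Suppose first that $x+y<0$. By (3), the decoys of this group have $H_0(\epsilon)\ge\min\{1,p_{l'}B\}=1$, so their hardness is 1. The arms outside all groups also have hardness 1. Collect all these arms into one block. They have equal costs, with total at most $2\kappa K\le2B$. Give this block the *distance* $t=0$.

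Suppose next that $x+y\ge0$. Let the decoys of the group form a block at distance $t=\max\{x,y\}\ge0$. Since $m_i\le n_1$, the cost of the block is at most $2^{l'}n_1=B2^{-y}$. If $x\le0$, then $t=y$. If $x\ge1$, then $s'\ge2$, and (3) gives $H_0(\epsilon)\ge2^{s'-2}p_{l'}$, a number that is at most $1/4$. Hence $n_i\le4B2^{-s'-l'}$, and the cost of the block is also at most $4B2^{-x}$. In both cases the block costs at most $4B2^{-t}$.

Finally, let the needle form a block of its own at distance 0. Its cost is at most $B$.

There are $4t+1$ integer pairs with $x+y\ge0$ and $\max\{x,y\}=t$. So there are at most $4t+1$ blocks at each distance $t\ge1$. At distance 0 there are at most three blocks, with total cost at most $2B+B+B=4B$. Thus, for every $t\ge0$, the blocks at distance $t$ cost at most $4B(4t+1)2^{-t}$ together.

Give a block $\gamma$ at distance $t$ the weight $\pi_\gamma=2^{-t}/12$. These weights sum to at most 1. Let $M_\gamma$ be the cost of the block. Costs are constant within a block, so $q_{\ell_i}\ge M_\gamma/M$ for $i\in\gamma$. By Gibbs' inequality,

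$$\Phi_\delta(\mathbf m)\le\sum_\gamma M_\gamma\ln\frac1{\delta\pi_\gamma}\le4B\sum_{t\ge0}(4t+1)2^{-t}\Big(\ln\frac{12}\delta+t\ln2\Big).$$

The right-hand side equals $4B(10\ln(12/\delta)+26\ln2)\le200B\ln(1/\delta)$. This proves (b).

*The price.* Part (a) and inequality (5) bound the price above by $10^6\rho$. For the lower bound, Proposition 4.2 gives $T^*_\delta\le42001\,B\ln(1/\delta)$ for every class in the family. By (b), the price is at least $\rho/(4\cdot42001)>10^{-6}\rho$.

Both upper bounds hold on any subclass. Part (b) and inequality (5) use only needles as optimal arms. Needles have $U/L\le\kappa/2$ and are uniform when $\kappa=2$. The two variants in (c) follow. ∎

### B.6 Proof of Corollary 4.5

Fix $\epsilon$ and write $\Phi=\Phi_{1/4}(\mathbf m)$. Since $u_i\ge\epsilon/2$, we have $m_i\le2\kappa(1+1/(L_i\epsilon))$. Hence

$$\Phi\le4\kappa\lambda\Big(K+\frac1\epsilon\sum_i\frac1{L_i}\Big).$$

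The run with budget $2^t$ ends by round $2^{t+1}$. At least $\log_2(T/(840\Phi))$ runs have a budget between $210\Phi$ and $T/2$. They are independent, and each fails with probability at most $1/4$ by Proposition 4.2. Therefore

$$P(\tau_\epsilon>T)\le\min\{1,(840\Phi/T)^2\}.$$

Insert this into (1) and use $\int_0^1\min\{1,(a+b/\epsilon)^2\}\,d\epsilon\le2a^2+3b$ for $a,b\ge0$. Lemma A.3 bounds $\lambda$. ∎

### B.7 Proof of Proposition 5.1

Let $n=\lfloor T/K\rfloor$. With probability $(1-2\epsilon)^n\ge1-2\epsilon n\ge1/2$, the first $n$ rewards of the optimal arm lie below $1-2\epsilon$.

On this event, its best reward after $n$ pulls is below that of every other arm. An $(n+1)$-th pull then requires a strictly larger bonus than every other arm has. So every other arm must already have at least $n+1$ pulls. This is impossible within $T<K(n+1)$ rounds, and hence no hit occurs.

The optimal arm played alone falls short of 1 by $1/(T+1)$ in expectation. Therefore

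$$R(T)\ge\frac\epsilon2-\frac1{T+1}\ge\frac{K-8}{8T}.$$

For Algorithm 1 with $\kappa=2$ and no cap, the costs are $m_1=8T/K$ and $m_i=4$ for $i\ge2$. Thus $M\le12T/K$. At any accuracy there are at most two distinct costs, so the entropy is at most $\ln2$. Proposition 4.2 gives the budget $O(T/K)$. Finally, $\sum_i1/L_i=1+(K-1)\epsilon\le5/4$ and $K^2\le T$, so Corollary 4.5 gives $R(T)=O(1/T)$. ∎
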